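\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\be}{\mathbf{E}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\co}{\mathcal O}
\newcommand{\te}{\vartheta}
\newcommand{\tte}{\Theta}
\newcommand{\by}{\overline{Y}}
\newcommand{\hte}{\widehat{\vartheta}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[A short consistency proof for the zero squares estimator]{A short consistency proof for the zero squares estimator in equations with additive fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Neuenkirch and Tindel proved the strong consistency of a least square-type drift estimator for discretely observed equations with additive fractional noise of Hurst parameter $H>1/2$. We give an elementary proof that uses no stochastic integral: Taylor's formula and a telescoping sum reduce the statistic to an ergodic average plus a Gaussian quadratic form. The same reduction shows that the admissible range of step sizes cannot be enlarged.
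\end{abstract}

\maketitle

\section{Introduction}

Let $Y$ be the $\R^d$-valued solution of the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
Y_t=y_0+\int_0^t b(Y_s;\te_0)\,ds+F_t,\qquad F_t=\sigma B_t,\qquad t\ge 0.
\end{equation}
The point $y_0\in\R^d$ and the $d\times m$ matrix $\sigma$ are known, while $\te_0\in\tte$ is to be estimated. The noise $B$ is an $m$-dimensional fractional Brownian motion (fBm) indexed by $\R$. Thus its components are independent continuous centred Gaussian processes with $B_0=0$ and $\be|B^i_t-B^i_s|^2=|t-s|^{2H}$. Throughout, $H\in(1/2,1)$.

\smallskip

The data are the values of $Y$ at the times $t_k=kh$, $0\le k\le n$, where $h=\kappa n^{-\alpha}$ for fixed $\kappa>0$ and $\alpha\in(0,1)$. Write $\delta Y_{st}=Y_t-Y_s$ and $\|\sigma\|^2=\tr(\sigma\sigma^{\top})$. The \emph{zero squares estimator} of Neuenkirch and Tindel \cite{NT} minimizes the absolute value of
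\begin{equation}\label{eq:Q}
Q_n(\te)=\frac{1}{nh^2}\sum_{k=0}^{n-1}\Big(|\delta Y_{t_kt_{k+1}}-h\,b(Y_{t_k};\te)|^2-\|\sigma\|^2h^{2H}\Big).
\end{equation}
The aim of this note is a simple proof of their consistency theorem. The hypotheses below are theirs, with differentiability in $\te$ relaxed to continuity.

\begin{hypothesis}\label{hyp:Theta}
The parameter set $\tte\subset\R^q$ is compact.
\end{hypothesis}

\begin{hypothesis}\label{hyp:b}
The map $b:\R^d\times\tte\to\R^d$ is continuous, and of class $C^1$ in its first variable. For some $c_1,c_2>0$ and $N\in\N$, and for all $x,y\in\R^d$ and $\te\in\tte$,
\begin{itemize}
\item[(i)] $\langle b(x;\te)-b(y;\te),\,x-y\rangle\le -c_1|x-y|^2$,
\item[(ii)] $|b(x;\te)|+|\partial_xb(x;\te)|\le c_2(1+|x|^N)$.
\end{itemize}
\end{hypothesis}

\begin{hypothesis}\label{hyp:grad}
For each $\te\in\tte$, the field $b(\cdot;\te)$ is the gradient of a function $U(\cdot;\te)\in C^2(\R^d;\R)$.
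\end{hypothesis}

The solution of \eqref{eq:sde} is then attracted by a stationary solution $\by$, which we construct in Section \ref{sec:ergodic}. The behaviour of $Q_n$ is governed by the function
\[
L(\te)=\be|b(\by_0;\te)|^2-\be|b(\by_0;\te_0)|^2
\]
and by the centred quadratic variation of the noise,
\begin{equation}\label{eq:V}
V_n=\frac{1}{nh^2}\sum_{k=0}^{n-1}\Big(|\delta F_{t_kt_{k+1}}|^2-\|\sigma\|^2h^{2H}\Big).
\end{equation}

\begin{theorem}\label{thm:limit}
Under Hypotheses \ref{hyp:Theta}--\ref{hyp:grad} the function $L$ is continuous, and for every $\alpha\in(0,1)$
\begin{equation}\label{eq:limit}
\sup_{\te\in\tte}|Q_n(\te)-V_n-L(\te)|\to0\qquad\bp\text{-a.s.}
\end{equation}
If in addition
\begin{equation}\label{eq:step}
\alpha<\frac{1}{4(1-H)},
\end{equation}
which is automatic for $H\ge3/4$, then $\sup_{\te\in\tte}|Q_n(\te)-L(\te)|\to0$ almost surely.
\end{theorem}

To recover the parameter from this limit, one needs the identifiability condition of~\cite{NT}.

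\begin{hypothesis}\label{hyp:id}
The only zero of $L$ in $\tte$ is $\te_0$.
\end{hypothesis}

\begin{theorem}[Neuenkirch and Tindel]\label{thm:main}
Suppose that Hypotheses \ref{hyp:Theta}--\ref{hyp:grad} and \ref{hyp:id} and condition \eqref{eq:step} hold. If $\hte_n$ is any minimizer of $|Q_n|$ over $\tte$, then $\hte_n\to\te_0$ almost surely.
\end{theorem}

The 2011 preprint of \cite{NT} states the theorem without \eqref{eq:step}, whereas the journal version is quoted with this condition in \cite[Assumption 2.3 and Theorem 2.1]{SN}. The next result and the example below show that the condition cannot be dropped. Theorem \ref{thm:main} therefore covers every pair $(H,\alpha)$ for which the statement in the preprint is true.

\begin{proposition}\label{prop:sharp}
Suppose that Hypotheses \ref{hyp:Theta}--\ref{hyp:grad} hold, that $\sigma\ne0$, and that $\frac{1}{4(1-H)}\le\alpha<1$. Then $Q_n(\te_0)$ does not tend to $L(\te_0)=0$ in probability. If moreover $L(\tte)$ contains a neighbourhood of $0$, then no measurable choice of minimizers $\hte_n$ tends to $\te_0$ in probability.
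\end{proposition}

Our argument relates to earlier work as follows. (Numbered references to \cite{NT} are to the preprint.)

\smallskip
\noindent
(i) In \cite{NT} the statistic is split into six sums. The delicate one pairs the drift with the increments of the \emph{noise}. It is compared with a Young integral, by means of Young's inequality and of H\"older norms obtained from the Garsia--Rodemich--Rumsey lemma. The integral is then computed from the chain rule for $U$ and a second uniform ergodic limit. We keep their idea of exploiting the potential, but pair the drift with the increments of the \emph{observations}. Up to a Taylor remainder, this sum telescopes on the observation grid itself, so none of those steps is needed. The device is familiar from F\"ollmer's pathwise proof of It\^o's formula \cite{Fo}. We also treat $V_n$ as a single quadratic form, without separating the components of $B$ or the three regimes of $H$ around $3/4$.

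\smallskip
\noindent
(ii) The stationary solution and its moment bounds, which \cite{NT} takes from \cite{GKN}, are derived here. We use the pullback method of \cite{GKN}, with a moving average of the noise as auxiliary process. The uniform ergodic theorem in Lemma \ref{lem:ergodic} goes back to Mourier \cite{Mou}. The variance computation for $V_n$ and the final argument on minimizers are classical, see \cite{BM} and \cite{Kas} respectively. We prove all of these. Apart from textbook facts, the only imported results are Birkhoff's theorem and the ergodicity of the increments of fBm.

\smallskip
\noindent
(iii) We know of no proof of Theorem \ref{thm:main} other than that of \cite{NT}. The study of the limit law of $\hte_n$ in \cite{SN} quotes the lemmas of \cite{NT}. The adaptation to particle systems in \cite{APS} works with Young and Stratonovich integrals; like \cite[Remark 3.6]{NT} and our proof, it treats $Q_n(\te_0)$ and $Q_n(\te)-Q_n(\te_0)$ separately. The articles \cite{HNZ,PTV} reach rougher noise and non-gradient drifts, but with different estimators.

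\smallskip

Two comments on the statements are in order.

\smallskip
\noindent
(a) The assumption $H>1/2$ serves only to make the error $h^{2H-1}$ in Lemma \ref{lem:key} vanish, and \eqref{eq:step} serves only to make $V_n$ vanish. The latter condition is missed in the proof of \cite[Lemma 3.4]{NT}, where the centred sum of $n$ squared unit increments is bounded by the order $n^{2H-1}\log n$. For $H<3/4$ its true order is $n^{1/2}$.

\smallskip
\noindent
(b) The limit is printed as $-L$ in \cite[Theorem 1.5]{NT}, although the proof given there arrives at $L$. The sign plays no role in the consistency of $\hte_n$.

\smallskip

As an example, take the fractional Ornstein--Uhlenbeck process: $d=m=1$, $\sigma=1$, $b(x;\te)=\te x$ and $\tte=[-3,-1]$. Then $L(\te)=(\te^2-\te_0^2)\,\be|\by_0|^2$, and $\be|\by_0|^2>0$ because the zero process is not a solution. So all four hypotheses hold, and for $\te_0=-2$ the set $L(\tte)$ is a neighbourhood of $0$. In this model the estimator is consistent if and only if \eqref{eq:step} holds. It fails, for instance, when $H=0.6$ and $\alpha=0.7$.

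\smallskip

Section \ref{sec:aux} provides the stationary solution, the moment bounds and the estimate on $V_n$. Section \ref{sec:proofs} contains the expansion of $Q_n$, from which the three results above follow.

\section{Auxiliary Results}\label{sec:aux}

Hypotheses \ref{hyp:Theta}--\ref{hyp:grad} are in force from now on. The letters $c$ and $C_p$ stand for positive constants that may change from line to line. They never depend on $n$, $k$, $\te$ or on time variables.

\subsection{The Stationary Solution and its Ergodic Averages}\label{sec:ergodic}

We realize $B$ as the coordinate process on the space $\Omega$ of continuous paths $\omega:\R\to\R^m$ with $\omega(0)=0$. The shifts $\tau_t\omega=\omega(t+\cdot)-\omega(t)$ form a measurable flow which preserves $\bp$ and is ergodic, see \cite{GS}. Hence Birkhoff's theorem gives, for every integrable $G:\Omega\to\R$,
\begin{equation}\label{eq:birkhoff}
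\lim_{T\to\infty}\frac1T\int_0^TG\circ\tau_t\,dt=\be\,G\qquad\bp\text{-a.s.}
\end{equation}

Write $b_0=b(\cdot;\te_0)$. For fixed $\omega$, a \emph{solution} on an interval is a continuous path $y$ such that $\delta y_{st}=\int_s^tb_0(y_u)\,du+\delta F_{st}$ for all $s\le t$ in that interval.

\begin{lemma}\label{lem:stat}
Equation \eqref{eq:sde} has a unique solution $Y$ on $[0,\infty)$. There is a random vector $\by_0$ with finite moments of all orders such that, almost surely, $\by_t=\by_0\circ\tau_t$ is a solution on $\R$ and
\begin{equation}\label{eq:attract}
|Y_t-\by_t|\le e^{-c_1t}|y_0-\by_0|,\qquad t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The difference of two solutions $y,\tilde y$ is $C^1$, and Hypothesis \ref{hyp:b}(i) gives $\frac{d}{dt}|y-\tilde y|^2\le-2c_1|y-\tilde y|^2$. Thus
\begin{equation}\label{eq:contract}
|y_t-\tilde y_t|\le e^{-c_1(t-s)}|y_s-\tilde y_s|,\qquad s\le t.
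\end{equation}
Set
\[
Z_t=F_t-\int_{t-1}^tF_u\,du,\qquad \xi_t=b_0(Z_t)+F_t-F_{t-1}.
\]
These processes are continuous and satisfy $Z_t=Z_0\circ\tau_t$ and $\xi_t=\xi_0\circ\tau_t$. They have all moments, since $Z_0$ is Gaussian and $b_0$ grows polynomially. A path $y$ is a solution exactly when $x=y-Z$ solves the ordinary differential equation
\[
\dot x_t=b_0(x_t+Z_t)-b_0(Z_t)+\xi_t,
\]
whose right-hand side is locally Lipschitz in $x$. By Hypothesis \ref{hyp:b}(i) again,
\begin{equation}\label{eq:energy}
\frac{d}{dt}|x_t|^2\le-2c_1|x_t|^2+2|x_t||\xi_t|\le-c_1|x_t|^2+c_1^{-1}|\xi_t|^2.
\end{equation}
This excludes explosion, so every initial condition determines a unique solution for all later times.

Let $I_t=c_1^{-1}\int_{-\infty}^te^{c_1u}|\xi_u|^2\,du$. By Minkowski's inequality $I_0$ has all moments. In particular the shift-invariant event $\Omega_0=\{I_0<\infty\}$ has probability one. Denote by $Y^s$ the solution on $[s,\infty)$ with $Y^s_s=Z_s$. For $r\le s\le t$, first \eqref{eq:energy} and then \eqref{eq:contract} yield
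\[
|Y^s_t-Z_t|^2\le e^{-c_1t}I_t,\qquad
|Y^r_t-Y^s_t|^2\le e^{-2c_1(t-s)}|Y^r_s-Z_s|^2\le e^{-c_1t}I_s.
\]
On $\Omega_0$ we have $I_s\to0$ as $s\to-\infty$. So $Y^s$ converges locally uniformly to a solution $\by$ on $\R$, and $|\by_0|\le|Z_0|+I_0^{1/2}$. Put $\by=0$ outside $\Omega_0$. Uniqueness gives $Y^s_t=Y^{s-t}_0\circ\tau_t$, whence $\by_t=\by_0\circ\tau_t$. Finally, \eqref{eq:attract} is a case of \eqref{eq:contract}.
\end{proof}

By \eqref{eq:attract}, the law of $\by_0$ is the limit law of $Y_t$, so the expectations defining $L$ are those of \cite{NT}. Uniformity in $\te$ will come from reading \eqref{eq:birkhoff} in the space $C(\tte)$, with the supremum norm $\|\cdot\|_\infty$.

\begin{lemma}\label{lem:ergodic}
If $G:\Omega\to C(\tte)$ is measurable and $\be\|G\|_\infty<\infty$, then $\be\,G\in C(\tte)$ and \eqref{eq:birkhoff} holds in the norm $\|\cdot\|_\infty$.
\end{lemma}

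\begin{proof}
As $C(\tte)$ is separable, there are measurable maps $G_j:\Omega\to C(\tte)$ with finitely many values such that $\be\|G-G_j\|_\infty\le1/j$. In particular $\be\,G$ is a uniform limit of continuous functions. The claim holds for each $G_j$, by \eqref{eq:birkhoff} for indicator functions. Applying \eqref{eq:birkhoff} also to $\|G-G_j\|_\infty$, we get almost surely, for all $j$,
\[
\limsup_{T\to\infty}\Big\|\frac1T\int_0^TG\circ\tau_t\,dt-\be\,G\Big\|_\infty\le2\,\be\|G-G_j\|_\infty\le\frac2j.\qedhere
\]
\end{proof}

\subsection{Moment Bounds and Pathwise Convergence}

All error terms will be measured in the same way.

\begin{notation}
Let $X$ be a random vector, which may depend on $n$, $k$, on time variables and (continuously) on $\te$. For deterministic $a>0$, we write $X=\co(a)$ if
\[
\Big(\be\sup_{\te\in\tte}|X|^p\Big)^{1/p}\le C_p\,a\qquad\text{for every }p\ge1.
\]
\end{notation}

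Such bounds may be added and integrated, by Minkowski's inequality, and multiplied, by H\"older's inequality. Moreover, for $\varepsilon>0$,
\begin{equation}\label{eq:BC}
X_n=\co(n^{-\varepsilon})\quad\Longrightarrow\quad\sup_{\te\in\tte}|X_n|\to0\quad\bp\text{-a.s.},
\end{equation}
because $\sum_n\sup_\te|X_n|^p$ has finite expectation when $p\varepsilon>1$.

\begin{lemma}\label{lem:moments}
Let $f$ be a continuous scalar or vector function on $\R^d\times\tte$. Suppose that $f$ is $C^1$ in $x$ and that $\partial_xf$ grows polynomially in $x$, uniformly in $\te$. For $s,t\ge0$ with $|t-s|\le h$ we have
\begin{gather*}
Y_t=\co(1),\qquad \delta F_{st}=\co(h^H),\qquad \delta Y_{st}=\co(h^H),\\
f(Y_t;\te)-f(Y_s;\te)=\co(h^H),\qquad f(Y_t;\te)-f(\by_t;\te)=\co(e^{-c_1t}).
\end{gather*}
\end{lemma}

\begin{proof}
Lemma \ref{lem:stat} gives $\by_t=\co(1)$ and $Y_t-\by_t=\co(e^{-c_1t})$, hence $Y_t=\co(1)$. The bound on $\delta F_{st}$ is Gaussian scaling. Since $h\le\kappa$, equation \eqref{eq:sde} then gives $\delta Y_{st}=\co(h)+\co(h^H)=\co(h^H)$. The last two bounds follow from the mean value inequality $|f(x;\te)-f(y;\te)|\le c(1+|x|+|y|)^c|x-y|$.
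\end{proof}

\subsection{The Quadratic Variation of the Noise}

\begin{lemma}\label{lem:V}
Let $V_n$ be given by \eqref{eq:V}. If \eqref{eq:step} holds, then $V_n\to0$ almost surely. If \eqref{eq:step} fails and $\sigma\neq0$, then $V_n$ does not tend to $0$ in probability.
\end{lemma}

\begin{proof}
Put $\beta=4-4H$. The covariance matrix $\Gamma$ of the Gaussian vector $(\delta F_{t_kt_{k+1}})_{0\le k<n}$ has the blocks $h^{2H}\rho(k-l)\,\sigma\sigma^\top$, where
\[
\rho(j)=\tfrac12\big(|j+1|^{2H}+|j-1|^{2H}-2|j|^{2H}\big).
\]
We have $\rho(0)=1$, and $\rho(j)^2\le c(1+|j|)^{-\beta}$ by Taylor's formula. Diagonalizing $\Gamma$ shows that $nh^2V_n$ has the law of $S=\sum_i\lambda_i(\zeta_i^2-1)$, where the $\lambda_i\ge0$ are the eigenvalues of $\Gamma$ and the $\zeta_i$ are independent standard normal variables. Since $\be S^2=2\sum_i\lambda_i^2=2\tr(\Gamma^2)$,
\begin{equation}\label{eq:var}
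\be V_n^2=2\tr\big((\sigma\sigma^\top)^2\big)\,\kappa^{-\beta}\,n^{\alpha\beta-2}\sum_{k,l=0}^{n-1}\rho(k-l)^2.
\end{equation}
For even $p$, expand $\be S^p$ and group the terms according to which of the $p$ indices coincide. Terms in which some index occurs only once vanish. A pattern with multiplicities $p_1,\dots,p_\ell\ge2$ contributes at most $C_p\prod_{j}\sum_i\lambda_i^{p_j}\le C_p(\sum_i\lambda_i^2)^{p/2}$. Therefore
\begin{equation}\label{eq:equiv}
\be V_n^p\le C_p\,(\be V_n^2)^{p/2},\qquad p=2,4,6,\dots
\end{equation}

If \eqref{eq:step} holds, we can choose $\gamma$ with $\alpha\beta<\gamma<\min(1,\beta)$. Then $\rho(j)^2\le c(1+|j|)^{-\gamma}$, so the double sum in \eqref{eq:var} is at most $c\,n^{2-\gamma}$. By \eqref{eq:equiv} we get $V_n=\co(n^{-(\gamma-\alpha\beta)/2})$, and \eqref{eq:BC} applies.

If \eqref{eq:step} fails, then $\alpha\beta\ge1$. For $\sigma\ne0$ the terms $k=l$ in \eqref{eq:var} already give $\inf_n\be V_n^2>0$. The Paley--Zygmund inequality and \eqref{eq:equiv} yield
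\[
\bp\big(V_n^2\ge\tfrac12\be V_n^2\big)\ge\frac{(\be V_n^2)^2}{4\,\be V_n^4}\ge\frac1{4C_4},
\]
which rules out convergence to $0$ in probability.
\end{proof}

\section{Proof of Theorems \ref{thm:limit} and \ref{thm:main}}\label{sec:proofs}

Let $T_n=nh=\kappa n^{1-\alpha}$, and define
\[
g(x;\te)=|b(x;\te)|^2-|b(x;\te_0)|^2,\qquad W(x;\te)=U(x;\te)-U(x;\te_0).
\]
By Hypothesis \ref{hyp:b}(ii), the functions $g$, $\partial_xg$, $\partial_xW$ and $\partial_x^2W$ grow polynomially in $x$, uniformly in $\te$. Only increments of $W$ in $x$ will occur. These are line integrals of $b(\cdot;\te)-b_0$, and so are continuous in $\te$. Both theorems rest on the following expansion.

\begin{lemma}\label{lem:key}
For every $\alpha\in(0,1)$,
\[
Q_n(\te)=V_n+\frac1{T_n}\int_0^{T_n}g(\by_t;\te)\,dt+\co\big(h^{2H-1}+T_n^{-1}\big).
\]
\end{lemma}

\begin{proof}
Denote the residuals in \eqref{eq:Q} by $r_k(\te)=\delta Y_{t_kt_{k+1}}-h\,b(Y_{t_k};\te)$. Expanding the squares gives the identity
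\begin{equation}\label{eq:identity}
|r_k(\te)|^2=|r_k(\te_0)|^2+h^2g(Y_{t_k};\te)-2h\,\langle\partial_xW(Y_{t_k};\te),\,\delta Y_{t_kt_{k+1}}\rangle.
\end{equation}
We apply Lemma \ref{lem:moments} to each term on the right. By \eqref{eq:sde},
\[
r_k(\te_0)-\delta F_{t_kt_{k+1}}=\int_{t_k}^{t_{k+1}}\big(b_0(Y_t)-b_0(Y_{t_k})\big)\,dt=\co(h^{1+H}).
\]
Together with $\delta F_{t_kt_{k+1}}=\co(h^H)$, this gives the first of the relations
\begin{align*}
|r_k(\te_0)|^2&=|\delta F_{t_kt_{k+1}}|^2+\co(h^{1+2H}),\\
h\,g(Y_{t_k};\te)&=\int_{t_k}^{t_{k+1}}g(Y_t;\te)\,dt+\co(h^{1+H}),\\
\langle\partial_xW(Y_{t_k};\te),\,\delta Y_{t_kt_{k+1}}\rangle&=W(Y_{t_{k+1}};\te)-W(Y_{t_k};\te)+\co(h^{2H}).
\end{align*}
The second follows from Lemma \ref{lem:moments} with $f=g$. The third is Taylor's formula, whose remainder is at most $c(1+|Y_{t_k}|^N+|Y_{t_{k+1}}|^N)\,|\delta Y_{t_kt_{k+1}}|^2$.

Insert these relations into \eqref{eq:identity}. Since $h^{2+H}\le c\,h^{1+2H}$, the total error is $\co(h^{1+2H})$. Now subtract $\|\sigma\|^2h^{2H}$, sum over $k$ and divide by $nh^2=hT_n$. The increments of $W$ telescope, and we obtain
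\[
Q_n(\te)=V_n+\frac1{T_n}\int_0^{T_n}g(Y_t;\te)\,dt-\frac2{T_n}\big(W(Y_{T_n};\te)-W(y_0;\te)\big)+\co(h^{2H-1}).
\]
Here $W(Y_{T_n};\te)-W(y_0;\te)=\co(1)$, by the mean value inequality and $Y_{T_n}=\co(1)$. Finally, $g(Y_t;\te)-g(\by_t;\te)=\co(e^{-c_1t})$, so replacing $Y$ by $\by$ changes the integral by $\co(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
As $H>1/2$ and $0<\alpha<1$, both $h^{2H-1}$ and $T_n^{-1}$ are constant multiples of negative powers of $n$. By \eqref{eq:BC}, the error in Lemma \ref{lem:key} almost surely tends to $0$, uniformly in $\te$. The map $x\mapsto g(x;\cdot)$ from $\R^d$ to $C(\tte)$ is continuous and grows polynomially. So Lemma \ref{lem:ergodic} applies to $G=g(\by_0;\cdot)$, for which $G\circ\tau_t=g(\by_t;\cdot)$ and $\be\,G=L$. This proves the continuity of $L$ and \eqref{eq:limit}. Under \eqref{eq:step}, Lemma \ref{lem:V} allows us to remove $V_n$ from \eqref{eq:limit}.
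\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:limit}, $\varepsilon_n=\|Q_n-L\|_\infty$ tends to $0$ almost surely. Since $L(\te_0)=0$,
\[
|L(\hte_n)|\le|Q_n(\hte_n)|+\varepsilon_n\le|Q_n(\te_0)|+\varepsilon_n\le2\varepsilon_n.
\]
Almost surely, every limit point of $(\hte_n)$ is thus a zero of the continuous function $L$, and equals $\te_0$ by Hypothesis \ref{hyp:id}. As $\tte$ is compact, $\hte_n\to\te_0$.
\end{proof}

It remains to see what happens when the step size is too small.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
By \eqref{eq:limit}, $\eta_n=\|Q_n-V_n-L\|_\infty$ tends to $0$ almost surely. By Lemma \ref{lem:V}, $V_n$ does not tend to $0$ in probability. The first claim follows, because $|Q_n(\te_0)-V_n|\le\eta_n$.

Suppose now that $[-a,a]\subset L(\tte)$ for some $a>0$. Then
\begin{align*}
|V_n|-|L(\hte_n)|-\eta_n\le|Q_n(\hte_n)|&\le\min_{\te\in\tte}|V_n+L(\te)|+\eta_n\\
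&\le|V_n|-\min(|V_n|,a)+\eta_n,
\end{align*}
so that $\min(|V_n|,a)\le|L(\hte_n)|+2\eta_n$. If $\hte_n$ tended to $\te_0$ in probability, the continuity of $L$ would force $V_n\to0$ in probability, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APS} C. Amorino, A. Puel, R. Shevchenko (2026): Parameter estimation for discretely observed rough fractional interacting particle systems. Preprint, arXiv:2611.24287.

\bibitem{BM} P. Breuer, P. Major (1983): Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} \textbf{13}, 425--441.

\bibitem{Fo} H. F\"ollmer (1981): Calcul d'It\^o sans probabilit\'es. \emph{S\'eminaire de Probabilit\'es XV}, Lecture Notes in Math. \textbf{850}, Springer, 143--150.

\bibitem{GKN} M. Garrido-Atienza, P. Kloeden, A. Neuenkirch (2009): Discretization of stationary solutions of stochastic systems driven by fractional Brownian motion. \emph{Appl. Math. Optim.} \textbf{60}, 151--172.

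\bibitem{GS} M. Garrido-Atienza, B. Schmalfuss (2011): Ergodicity of the infinite dimensional fractional Brownian motion. \emph{J. Dynam. Differential Equations} \textbf{23}, 671--681.

\bibitem{HNZ} Y. Hu, D. Nualart, H. Zhou (2019): Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion. \emph{Stochastics} \textbf{91}; arXiv:1803.01032.

\bibitem{Kas} R. A. Kasonga (1988): The consistency of a non-linear least squares estimator from diffusion processes. \emph{Stochastic Process. Appl.} \textbf{30}, 263--275.

\bibitem{Mou} E. Mourier (1953): \'El\'ements al\'eatoires dans un espace de Banach. \emph{Ann. Inst. H. Poincar\'e} \textbf{13}, 161--244.

\bibitem{NT} A. Neuenkirch, S. Tindel (2011): A least square-type procedure for parameter estimation in stochastic differential equations with additive fractional noise. Preprint, arXiv:1111.1816. Journal version: \emph{Stat. Inference Stoch. Process.} \textbf{17} (2014), 99--120.

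\bibitem{PTV} F. Panloup, S. Tindel, M. Varvenne (2020): A general drift estimation procedure for stochastic differential equations with additive fractional noise. \emph{Electron. J. Stat.} \textbf{14}, 1075--1136.

\bibitem{SN} Y. Shimizu, S. Nakajima (2021): Asymptotic normality of least squares estimators to stochastic differential equations driven by fractional Brownian motions. Preprint, arXiv:2112.12333.

\end{thebibliography}

\end{document}
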